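\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage{enumerate}

\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\hh}{\mathbb{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mon}{\mathrm{mon}}

\allowdisplaybreaks

\begin{document}

\title[Adaptation through the link function]{Adaptation through the link function in Bayesian estimation for Poisson point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the best posterior contraction rates for a Poisson intensity that can be obtained from a fixed Gaussian process by choosing the link function. Suitable non-invertible links adapt to unknown smoothness, with no hyperparameter and no logarithmic loss.
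\end{abstract}


\maketitle

\section{Introduction}
\label{intro}

Let $X^{(n)}=(X_1,\ldots,X_n)$ consist of independent Poisson point processes on $\X=[0,1]^d$ with a common intensity function $\lambda_0$ relative to Lebesgue measure. Up to a factor free of $\lambda,$ the likelihood is
\begin{equation*}
L_{\lambda}=\exp\left(\sum_{i=1}^n\int_{\X}\log\lambda\,\dd X_i-n\int_{\X}\lambda(x)\,\dd x\right).
\end{equation*}
A prior $\Pi$ on intensity functions leads to the posterior
\begin{equation*}
\Pi(A|X^{(n)})=\frac{1}{D_n}\int_A\frac{L_\lambda}{L_{\lambda_0}}\,\dd\Pi(\lambda),\qquad D_n=\int\frac{L_\lambda}{L_{\lambda_0}}\,\dd\Pi(\lambda).
\end{equation*}
A standard choice for $\Pi$ is the law of $x\mapsto g(W(x)),$ where $W$ is a Gaussian process and $g$ is a positive function, called the link.

Contraction rates for such priors were derived by \cite{gs13}. Later work treats sigmoidal links (\cite{kirichenko15}), the quadratic link (\cite{grant19}), the exponential link with stronger losses (\cite{dolera26}), and increasing links in models with covariates (\cite{giordano23}, \cite{dolmeta26}). In this literature the link serves to make the intensity positive, and the rate is inherited from $W.$ A process of regularity $\alpha$ gives the rate $n^{-(\alpha\wedge\beta)/(2\alpha+d)}$ for an intensity of regularity $\beta.$ This equals the minimax rate $n^{-\beta/(2\beta+d)}$ (see \cite{kutoyants98}) only if $\beta=\alpha,$ and \cite{castillo08} showed in closely related models that the loss is real. To adapt to $\beta,$ one usually makes a parameter of $W$ random, as in \cite{vdv09}.

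An unusual feature of \cite{gs13} is that the link need not be smooth, or even invertible. Their Remark 3 shows that the folded link $g(u)=\kappa+|u|$ does as well as an invertible one. This suggests the question studied here. \emph{Can a link do better? With the Gaussian process held fixed, what is the best rate over all links?}

We answer this question for processes of Mat\'ern type, a class that includes released Brownian motion and its integrals. A link that is folded infinitely often can improve the rate polynomially and make the posterior adaptive. The values of $\beta$ for which the minimax rate can be reached are exactly the following.
\begin{center}
\medskip
\begin{tabular}{ll}
\hline
Class of links & Minimax rate attainable for\\
\hline
monotone & $\beta=\alpha$\\
Lipschitz & $\alpha\leq\beta\leq\alpha+d/2$\\
slope $O(|u|^{\gamma})$ at infinity & $\alpha-\gamma d/2\leq\beta\leq\alpha+d/2$\\
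locally bounded Borel & $0<\beta\leq\alpha+d/2$\\
\hline
\end{tabular}
\medskip
\end{center}
In each row one explicit link, which depends on neither $n$ nor $\beta,$ serves the whole range. We also find the best rate for every $\beta$ outside the range. The endpoint $\alpha+d/2$ is a barrier in a strong sense: no link improves on the corresponding rate at even one non-constant, continuously differentiable intensity.

The mechanism is that a non-invertible link represents the same intensity on many branches with different slopes. In choosing a branch, the posterior in effect chooses a multiplicative scale for $W.$ Adaptation by an explicit scale parameter, and its saturation at $\alpha+1/2$ when $d=1,$ are known from \cite{szabo13}, \cite{waaij16} and \cite{rousseau17}. Our problem does not reduce to theirs. For the upper bounds, one path of $W$ can use different branches in different parts of $\X,$ and for some links this destroys every polynomial rate. For the lower bounds, an arbitrary Borel link need not have branches or slopes at all.

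Section \ref{results} contains the main theorem and derives it from four lemmas. Section \ref{priors} gives examples of processes and links, including a link that fails. The lemmas are proved in Appendix \ref{appendix}.

\section{Main result}
\label{results}

Fix constants $0<\kappa<\kappa^*<\infty.$ A \emph{link} is a locally bounded Borel function $g:\rr\to[\kappa,\infty).$ A Borel function $\lambda_0$ on $\X$ is \emph{admissible} if its values lie in a compact subset of $(\kappa,\kappa^*).$ For $\beta>0,$ let $\Theta^\beta$ be the set of admissible functions in the $L_2$-Sobolev space $H^\beta(\X).$ We write $|A|$ for Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line and may depend on $\kappa,\kappa^*,W,g$ and $\lambda_0.$

We use the distance $\rho(\lambda_1,\lambda_2)=\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_2.$ The squared Hellinger distance between the corresponding Poisson laws is $2-2e^{-\rho^2/2},$ so the two distances give the same rates. On functions with values in $[\kappa,\kappa^*],$ $\rho$ is equivalent to the $L_2$-distance. The posterior \emph{contracts at rate} $\eps_n\to0$ if $\Pi(\rho(\lambda,\lambda_0)>M\eps_n|X^{(n)})\to0$ in $\pp_{\lambda_0}$-probability for some constant $M.$ Put
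\begin{equation*}
\Phi(r)=-\log\Pi(\lambda:\rho(\lambda,\lambda_0)\leq r).
\end{equation*}

Let $\lambda_0$ be admissible, $\lambda\geq\kappa,$ and $z=\sqrt{\lambda/\lambda_0}\geq\sqrt{\kappa/\kappa^*}.$ For one observation, the Kullback--Leibler divergence is $\int\lambda_0(z^2-1-2\log z)$ and the variance of the log-likelihood ratio is $4\int\lambda_0\log^2z.$ Both are at most $4(\kappa^*/\kappa)\rho^2(\lambda,\lambda_0).$ By Jensen's and Chebyshev's inequalities, as in Lemma 8.1 of \cite{ghosal00},
\begin{equation}
\label{evidence}
\pp_{\lambda_0}\left(D_n<e^{-\Phi(r)-Cnr^2}\right)\leq\frac{1}{nr^2},\qquad r>0.
\end{equation}

Throughout, $W$ is a centred Gaussian process on $\X$ with continuous paths. We assume that its reproducing kernel Hilbert space $\hh$ satisfies
\begin{equation}
\label{rkhs}
\hh=H^s(\X)\ \text{with equivalent norms},\qquad s=\alpha+d/2,\quad\alpha>0.
\end{equation}
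The prior $\Pi$ is the law of $g(W).$ Let $\hh_1$ and $\mathbb{B}_1$ be the unit balls of $\hh$ and $\mathcal{C}(\X),$ and let $N(\eps,B)$ be the $\eps$-covering number of $B$ in the uniform norm.

We need three known facts. The first is the entropy bound of \cite{birman67}. The second follows from it by the small ball estimate of \cite{li99} and Lemma 5.2 in \cite{vdv08b}. The third then follows from Borell's inequality, as in Theorem 2.1 of \cite{vdv08a}.

\begin{thm}
\label{known}
Under \eqref{rkhs} there is a constant $C$ such that, for all $\eps>0,$ $h\in\hh$ and $R\geq1,$
\begin{gather}
\log N(\eps,\hh_1)\leq C\eps^{-d/s},\label{k1}\\
-\log\pp(\|W-h\|_\infty\leq\eps)\leq\tfrac12\|h\|_{\hh}^2+C\eps^{-d/\alpha},\label{k2}\\
\pp(W\notin B_R)\leq e^{-R^2/8},\quad\text{where }B_R=R\hh_1+CR^{-2\alpha/d}\mathbb{B}_1.\label{k3}
\end{gather}
\end{thm}

We now define the links that will turn out to be optimal. A \emph{leg} of $g$ is a compact interval that $g$ maps affinely onto $[\kappa,\kappa^*].$ Distinct legs have disjoint interiors. A link with values in $[\kappa,\kappa^*]$ is a \emph{zigzag} if, for some $c_g\in(0,1],$
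\begin{enumerate}
\item[(Z1)] each endpoint of a leg of length $a$ is an endpoint of another leg, of length at least $c_ga$;
\item[(Z2)] each interval of finite length $a>0$ meets a leg of length at least $c_ga.$
\end{enumerate}
By (Z1) and boundedness of $g,$ if $u'$ belongs to a leg of length $a,$ then
\begin{equation}
\label{loclip}
|g(u)-g(u')|\leq C|u-u'|/a\qquad\text{for all }u\in\rr.
\end{equation}

The proofs of the next four lemmas are in Appendix \ref{appendix}. The first says that prior mass is necessary for contraction. It relies on the prior being the same for all $n.$

\begin{lemma}
\label{necessary}
Let $g$ be a link, $\lambda_0$ admissible and $p>0.$
\begin{enumerate}[(i)]
\item Contraction at rate $n^{-1/(2+p)}$ implies $\Phi(r)=O(r^{-p})$ as $r\downarrow0.$
\item If $\eps_n=o(n^{-1/(2+p)}),$ there is a positive function $S(r)=o(r^{-p}),$ depending only on $p$ and $(\eps_n),$ such that contraction at rate $\eps_n$ implies $\Phi(r)=O(S(r)).$
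\end{enumerate}
\end{lemma}

The second lemma is the main step towards the upper bounds. It replaces the usual entropy condition. The size of the family in it does not grow as $r\downarrow0.$

\begin{lemma}
\label{tests}
Let $g$ be a zigzag and $\lambda_0$ admissible. There are constants $c,C$ and Borel sets $F_m\subset\mathcal{C}(\X),$ $m\geq1,$ with $\pp(W\notin F_m)\leq e^{-m}$ and the following property. For all $m\geq1$ and $r>0$ there is a family $\mathcal{T}_{m,r}$ of at most $e^{Cm}$ Borel functions $\varphi,$ each with $\|\varphi\|_\infty\leq2\kappa^*$ and $\|\varphi\|_2\leq2r,$ such that
\begin{equation*}
\max_{\varphi\in\mathcal{T}_{m,r}}\int_{\X}\varphi\,(g(w)-\lambda_0)\geq cr^2
\end{equation*}
whenever $w\in F_m$ and $r/2<\|g(w)-\lambda_0\|_2\leq r.$
\end{lemma}

The last two lemmas bound the prior mass from above. For $0\leq\gamma<\infty,$ let $\G_\gamma$ be the class of links whose Lipschitz constant on $[-R,R]$ is $O(R^\gamma)$ as $R\to\infty.$ Thus $\G_0$ consists of the Lipschitz links. Let $\G_\infty$ be the class of all links and $\G_{\mon}$ the class of monotone links.

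\begin{lemma}
\label{barrier}
Let $\lambda_0$ be admissible, non-constant and continuously differentiable. For every link, $\Phi(r)\geq cr^{-d/s}$ for small $r.$ If the link has limits, finite or infinite, at both $-\infty$ and $+\infty,$ then $\Phi(r)\geq cr^{-d/\alpha}$ for small $r.$
\end{lemma}

\begin{lemma}
\label{roughtruth}
Let $\beta>0$ and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $g$ is any link and $p=d/\beta$;
\item $g\in\G_\gamma$ with $\gamma<\infty,$ or $g\in\G_{\mon}$ and $\gamma=0$; and $p=\frac{2(s-\beta)}{(1+\gamma)\beta}>\frac{d}{\beta}.$
\end{enumerate}
Then for every positive function $S(r)=o(r^{-p})$ there is a $\lambda_0\in\Theta^\beta$ such that $\limsup_{r\downarrow0}\Phi(r)/S(r)=\infty.$
\end{lemma}

We first show that for a zigzag the rate is decided by prior mass alone.

\begin{thm}
\label{iff}
Let $g$ be a zigzag, $\lambda_0$ admissible and $p>0.$ The posterior contracts at rate $n^{-1/(2+p)}$ if and only if $\Phi(r)=O(r^{-p})$ as $r\downarrow0.$
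\end{thm}

\begin{proof}
Necessity is Lemma \ref{necessary} (i). For sufficiency let $\eps_n=n^{-1/(2+p)},$ so that $\eps_n^{-p}=n\eps_n^2.$ By \eqref{evidence}, there is a $C_1$ such that $D_n\geq e^{-C_1n\eps_n^2}$ with probability tending to one. Apply Lemma \ref{tests} with $m=\lceil2C_1n\eps_n^2\rceil$ and $r_j=2^jM\eps_n,$ $j\geq1,$ and let $c,C$ be its constants.

For $\varphi\in\mathcal{T}_{m,r_j}$ put $Y_\varphi=n^{-1}\sum_i\int\varphi\,\dd X_i.$ If $\lambda\leq\kappa^*$ and $|\theta|\leq1/(2\kappa^*),$ then
\begin{equation*}
\log\ex_\lambda\, e^{\theta n(Y_\varphi-\int\varphi\lambda)}=n\int(e^{\theta\varphi}-1-\theta\varphi)\lambda\leq4\kappa^*\theta^2nr_j^2.
\end{equation*}
Hence $\pp_\lambda(|Y_\varphi-\int\varphi\lambda|\geq cr_j^2/2)\leq2e^{-c_1nr_j^2},$ with $c_1>0$ independent of $M.$ Let $\chi_n$ be the indicator of the event that $Y_\varphi-\int\varphi\lambda_0\geq cr_j^2/2$ for some $j$ and some $\varphi\in\mathcal{T}_{m,r_j}.$ For large $M,$
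\begin{equation*}
\ex_{\lambda_0}\chi_n\leq2\sum_{j\geq1}e^{Cm-c_1nr_j^2}\to0.
\end{equation*}
If $w\in F_m$ and $\|g(w)-\lambda_0\|_2>M\eps_n,$ the lemma gives $\ex_{g(w)}(1-\chi_n)\leq2e^{-c_1M^2n\eps_n^2}.$ By Fubini's theorem,
\begin{equation*}
\ex_{\lambda_0}\left[(1-\chi_n)\int_{\|\lambda-\lambda_0\|_2>M\eps_n}\frac{L_\lambda}{L_{\lambda_0}}\,\dd\Pi(\lambda)\right]\leq e^{-m}+2e^{-c_1M^2n\eps_n^2}.
\end{equation*}
For large $M$ this is $o(e^{-C_1n\eps_n^2}),$ which proves the claim.
\end{proof}

Define, for $\beta>0$ and $\gamma\in[0,\infty],$
\begin{equation*}
p_{\mon}(\beta)=\max\left\{\frac{d}{\alpha},\frac{2(s-\beta)}{\beta}\right\},\qquad
p_\gamma(\beta)=\max\left\{\frac{d}{\beta},\frac{d}{s},\frac{2(s-\beta)}{(1+\gamma)\beta}\right\},
\end{equation*}
where the last entry is zero for $\gamma=\infty.$ The rate $n^{-1/(2+p)}$ is the minimax rate when $p=d/\beta,$ so the table in Section \ref{intro} follows from our main result.

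\begin{thm}
\label{mainthm}
Assume \eqref{rkhs}. Let $(\G,p)$ be either $(\G_{\mon},p_{\mon})$ or $(\G_\gamma,p_\gamma)$ with $\gamma\in[0,\infty].$
\begin{enumerate}[(i)]
\item There is a link $g\in\G$ such that, for every $\beta>0$ and every $\lambda_0\in\Theta^\beta,$ the posterior contracts at rate $n^{-1/(2+p(\beta))}.$ For $\gamma=\infty$ this link can be taken locally Lipschitz.
\item For every $g\in\G,$ every $\beta>0$ and every $\eps_n=o(n^{-1/(2+p(\beta))}),$ there is a $\lambda_0\in\Theta^\beta$ at which the posterior does not contract at rate $\eps_n.$
\item Let $\lambda_0$ be admissible, non-constant and continuously differentiable. No link gives contraction at a rate $o(n^{-s/(2s+d)}).$ No link with limits at $\pm\infty$ gives contraction at a rate $o(n^{-\alpha/(2\alpha+d)}).$
\end{enumerate}
\end{thm}

\begin{proof}
Part (iii) follows from Lemma \ref{necessary} (ii) and Lemma \ref{barrier}. Applied to a non-constant affine $\lambda_0,$ it gives part (ii) when $p_\gamma(\beta)=d/s$ and when $p_{\mon}(\beta)=d/\alpha.$ In each remaining case (a) or (b) of Lemma \ref{roughtruth} holds, and we apply that lemma to the function $S$ from Lemma \ref{necessary} (ii).

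We turn to part (i). Since $p(\beta)=p(s)$ and $\Theta^\beta\subset\Theta^s$ for $\beta>s,$ we may assume $\beta\leq s.$ Write $p=p(\beta)$ and let $0<r<1.$ Extending $\lambda_0$ to an element of $H^\beta(\rr^d)$ and truncating its Fourier transform, we obtain $h\in\hh$ with $\|h-\lambda_0\|_2\leq r$ and $\|h\|_{\hh}\leq Cr^{1-s/\beta}.$

Suppose that $g$ has a leg $J\subset[-CR,CR]$ with $|J|\asymp t$ for which \eqref{loclip} holds. Let $G:\rr\to\rr$ be the affine map that inverts $g|_J.$ Then $g(G(\lambda_0))=\lambda_0,$ and
\begin{equation*}
\|G(h)-G(\lambda_0)\|_2\leq Ctr,\qquad\|G(h)\|_{\hh}\leq C(R+tr^{1-s/\beta}).
\end{equation*}
By \eqref{loclip}, $\|w-G(h)\|_\infty\leq tr$ implies $\rho(g(w),\lambda_0)\leq Cr.$ Thus \eqref{k2} yields
\begin{equation}
\label{mass}
\Phi(Cr)\leq C\left\{R^2+t^2r^{2-2s/\beta}+(tr)^{-d/\alpha}\right\}.
\end{equation}

Let $\gamma<\infty.$ For $u\geq0$ put
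\begin{equation*}
b(u)=(1+u)^{-\gamma}+\operatorname{dist}(u,\{1,2,4,8,\ldots\}),
\end{equation*}
and define $u_0=0$ and $u_{i+1}=u_i+b(u_i)/(2+2\gamma).$ As $b$ is positive and continuous, $u_i\to\infty.$ Let $g_\gamma$ be the even function that equals $\kappa$ at $u_0,u_2,\ldots,$ equals $\kappa^*$ at $u_1,u_3,\ldots,$ and is affine in between.

The function $b$ is Lipschitz with constant $1+\gamma,$ so $b/b(u_i)\in[1/2,3/2]$ on $[u_i,u_{i+1}].$ Hence a leg containing $u$ has length $\asymp b(|u|).$ This gives (Z1) and $g_\gamma\in\G_\gamma.$ The right half of an interval of length $a$ in $[0,\infty)$ has at most one power of two in its interior, so it contains a point where $b\geq a/8.$ This gives (Z2). Finally, let $R\geq1$ and $R\leq2^j<2R.$ Then $b(2^j)\leq R^{-\gamma}$ and $b(3\cdot2^{j-1})\geq R/2.$ By continuity of $b,$
\begin{equation}
\label{supply}
\text{for each }t\in[R^{-\gamma},R]\text{ there is a leg of length}\asymp t\text{ in }[-CR,CR].
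\end{equation}

Choose $R=r^{-p/2}$ and $t=Rr^{s/\beta-1}.$ Then $t\leq R$ because $\beta\leq s,$ and $t\geq R^{-\gamma}$ because $p\geq2(s-\beta)/((1+\gamma)\beta).$ The first two terms in \eqref{mass} equal $r^{-p}.$ The third is $r^{-(s/\beta-p/2)d/\alpha},$ which is at most $r^{-p}$ because $p\geq d/\beta.$ Theorem \ref{iff} now gives the stated rate for $g_\gamma.$ The case $\gamma=\infty$ follows too, since $p_\infty=p_{2\alpha/d}.$

For $\G_{\mon}$ the argument is that of \cite{gs13}. Take $g(u)=(u\vee\kappa)\wedge\kappa^*.$ Then \eqref{mass} with $t=R=1$ gives $\Phi(r)=O(r^{-p}).$ Let $\eps_n=n^{-1/(2+p)}$ and $R_n=K\sqrt{n}\eps_n$ with $K$ large. Since $p\geq d/\alpha,$ we have $R_n^{-2\alpha/d}\leq\eps_n,$ and \eqref{k1} gives $\log N(C\eps_n,g(B_{R_n}))\leq CR_n^2.$ Together with \eqref{k3}, these are the three conditions of Theorem 2.1 in \cite{ghosal00}, for a multiple of $\eps_n.$
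\end{proof}

\begin{rem}
The link $\kappa+|u|$ of \cite{gs13} is Lipschitz and has limits at $\pm\infty.$ By parts (ii) and (iii), on no class $\Theta^\beta$ does it improve on the best monotone link. More generally, at the intensities in part (iii), a link with finitely many folds cannot improve on $n^{-\alpha/(2\alpha+d)}.$ \qed
\end{rem}

\begin{rem}
The balance between the last two terms in \eqref{mass} is the one familiar from scaled Gaussian priors; see Section 6 of \cite{waaij16}. They reach the range $\beta\leq\alpha+1/2$ without loss, in a diffusion model, using a hyperprior that depends on the amount of data. \cite{szabo13} use the explicit likelihood of the white noise model, and the general theory of \cite{rousseau17} indexes its tests by the hyperparameter. In Lemma \ref{tests} there is no such index, and the scale is read off locally from the path. Theorem \ref{mainthm} shows that a link can reach the same range as a scale parameter, and that no link reaches further. A different route to adaptation without hyperparameters, up to logarithmic factors, is to give up Gaussian tails; see \cite{agapiou24} and \cite{agapiou26}. \qed
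\end{rem}

\begin{rem}
The comparison of prior masses in the proof of Lemma \ref{necessary} is the standard device for posterior lower bounds, as used in \cite{castillo08}. We iterate it over sample sizes, because for an arbitrary link there is no lower bound on the prior mass to start from. The adaptive dyadic partitions in the proof of Lemma \ref{tests} go back to \cite{birman67}. \qed
\end{rem}

\begin{rem}
Our links use known bounds $\kappa$ and $\kappa^*,$ as does the logistic link in Remark 5 of \cite{gs13}. The lower bound can be enforced by superposing simulated points, as in their Remark 2. We do not treat an unknown upper bound. Nor do we address computation, which would require moving between the many paths that represent the same intensity. \qed
\end{rem}

\section{Examples of the prior}
\label{priors}

We begin with processes that satisfy \eqref{rkhs}.

\begin{exam}
The Mat\'ern process, with spectral density proportional to $(1+|z|^2)^{-s},$ satisfies \eqref{rkhs} for all $\alpha>0$ and $d\geq1$; see \cite{vdv11}. For $d=1$ and $\alpha=k+1/2,$ so does $k$-fold integrated Brownian motion plus an independent polynomial of degree $k$ with independent standard normal coefficients; see \cite{vdv08b}. Up to normalisation, this is the half-integer case of Example 1 in \cite{gs13}.

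In particular, let $W$ be Brownian motion with a standard normal initial value, and let $\lambda_0$ be as in Theorem \ref{mainthm} (iii). The best rate with a monotone link is $n^{-1/4}.$ The Lipschitz link $g_0$ gives $n^{-1/3},$ and no link gives a faster rate. \qed
\end{exam}

For the classes $\G_0$ and $\G_\infty$ there are optimal links in closed form.

\begin{exam}
Put $\Gamma(v)=\kappa^*-(\kappa^*-\kappa)|2v-3|$ for $1\leq v\leq2.$ Extend it by $\Gamma(2v)=\Gamma(v)$ for $v>0$ and $\Gamma(0)=\kappa.$ The link $\Gamma(1+|u|)$ is Lipschitz, and its leg at $u$ has length $\asymp1+|u|.$ It is therefore a zigzag that satisfies \eqref{supply} with $\gamma=0,$ and it is optimal in $\G_0.$ If $\kappa^*=\kappa+1/2,$ it coincides with $\kappa+|u|$ on $[-1/2,1/2].$

The leg of $\Gamma(|u|)$ at $u\neq0$ has length $\asymp|u|.$ This link is a zigzag that satisfies \eqref{supply} for every $\gamma.$ Hence, whatever $\alpha$ and $d,$ the prior $\Gamma(|W|)$ gives the rate $n^{-\beta/(2\beta+d)}$ for all $0<\beta\leq\alpha+d/2.$ \qed
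\end{exam}

One might try to supply steep legs more simply, by letting $g$ oscillate faster and faster. Our last example shows that this can fail, so that (Z2) cannot be dropped from Theorem \ref{iff}. As in the counterexample of \cite{barron99}, rapidly oscillating intensities imitate a constant one. We use \eqref{split} and \eqref{hoeff} from the Appendix.

\begin{exam}
Let $g$ be even and continuous, equal to $\kappa$ at the integers, with $2^{k+1}$ legs of equal length filling $[k,k+1]$ for each $k\geq0.$ Then (Z1) holds. Let $\lambda_0\equiv y=(\kappa+\kappa^*)/2.$ By \eqref{mass}, $\Phi(r)=O(r^{-d/\alpha}).$ Nevertheless, for some $c>0,$
\begin{equation}
\label{slow}
\Pi\left(\rho(\lambda,\lambda_0)\leq c(\log n)^{-2\alpha/d}\,\big|\,X^{(n)}\right)\to0\quad\text{in }\pp_{\lambda_0}\text{-probability}.
\end{equation}

For fixed $K,$ the set $\{u:|\sqrt{g(u)}-\sqrt y|\leq Kr\}$ has measure at most $Cr$ in every unit interval. Applying \eqref{hoeff} with $\ell^\alpha$ a large multiple of $r,$ as in the proof of Lemma \ref{barrier}, gives $\Phi(r)\geq cr^{-d/\alpha}.$ The numerator of the posterior mass of the ball of radius $r$ has mean $e^{-\Phi(r)}.$ So \eqref{slow} follows once we show that $D_n\geq e^{-C\log^2n}$ with probability tending to one.

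Divide $\X$ into dyadic cubes of side $\ell\asymp n^{-3}.$ Use \eqref{split} with a bump $\psi$ that equals one outside a set of measure $n^{-2}$ and whose Sobolev norms grow polynomially in $n.$ This gives $W=W'+\sigma\sum_I\zeta_I\psi_I,$ where $\sigma\leq1/n$ is a fixed negative power of $n.$ With probability tending to one, the pooled data consist of at most $2yn$ points, which lie in different cubes and in the set $E=\{\sum_I\psi_I=1\}.$ Fix such data.

For any $C_1>0,$ the event $\min W'\geq C_1\log n$ has probability at least $e^{-C\log^2n}.$ This follows from \eqref{k2} with constant $h$ and from $\pp(\|W-W'\|_\infty>1)\leq2\ell^{-d}e^{-n^2/2}.$ Since $\int_0^u(g-y)=O(2^{-|u|}),$ integration by parts shows that on this event, for large $C_1,$
\begin{equation*}
\big|\ex[g(W(x))|W']-y\big|\leq C\sigma^{-1}2^{-W'(x)}\leq n^{-2},\qquad x\in E.
\end{equation*}
Given $W',$ the ratio $L_{g(W)}/L_{\lambda_0}$ is a product of independent factors, one for each cube. The factor of an empty cube has mean at least $\exp(-C\ell^d/n),$ by Jensen's inequality. The factor of an occupied cube has mean at least $(1-Cn^{-2})e^{-Cn\ell^d}.$ The product of these means exceeds $1/2$ for large $n,$ which gives the bound on $D_n.$ \qed
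\end{exam}

\appendix
\section{ }
\label{appendix}

For a dyadic cube $I\subset\X,$ let $\ell_I$ be its side and let $T_I$ be the map $x\mapsto x_I+\ell_Ix$ of $\X$ onto $I.$ The \emph{core} of $I$ is $I^\circ=T_I([1/4,3/4]^d).$ Fix a smooth $\psi$ with compact support in $(0,1)^d,$ with $0\leq\psi\leq1$ and $\psi=1$ on $[1/4,3/4]^d.$ Put $\psi_I=\psi\circ T_I^{-1}$ on $I$ and $\psi_I=0$ elsewhere. For finitely many non-overlapping dyadic cubes and $t\geq0,$
\begin{equation}
\label{bumps}
\Big\|\sum_Ic_I\psi_I\Big\|_{H^t}^2\leq C_t\sum_Ic_I^2\ell_I^{d-2t}.
\end{equation}
For integer $t$ this follows by scaling, and for other $t$ by interpolation.

For a linear combination $\nu$ of point evaluations, $\operatorname{Var}\nu(W)=\sup_{h\in\hh_1}\nu(h)^2.$ By \eqref{bumps} with $t=s,$ this is at least $c_0^2\sum_I\ell_I^{2\alpha}\nu(\psi_I)^2,$ where $c_0>0$ does not depend on the cubes. We may therefore realise $W$ as
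\begin{equation}
\label{split}
W=W'+c_0\sum_I\ell_I^\alpha\zeta_I\psi_I,
\end{equation}
where $W'$ is a continuous Gaussian process and the $\zeta_I$ are standard normal, all independent. Given $W',$ the restrictions of $W$ to the cubes are independent, and $W(x)$ has standard deviation $c_0\ell_I^\alpha$ for $x\in I^\circ.$

We record one consequence. Divide a dyadic cube $Q$ into $m$ dyadic cubes of side $\ell.$ Let $Q_\ell$ be the union of their cores, so that $|Q_\ell|=2^{-d}|Q|.$ Let $A_x$ be the sections of a Borel subset of $Q\times\rr,$ and let $\zeta$ be standard normal. Suppose that the average over $x\in Q_\ell$ of $\sup_u\pp(u+c_0\ell^\alpha\zeta\in A_x)$ is at most $1/4.$ Then
\begin{equation}
\label{hoeff}
\pp\big(|\{x\in Q_\ell:W(x)\in A_x\}|\geq|Q_\ell|/2\big)\leq e^{-m/8}.
\end{equation}
Indeed, given $W',$ the fractions of the $m$ cores on which $W(x)\in A_x$ are independent, and Hoeffding's inequality applies.

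\begin{proof}[Proof of Lemma \ref{necessary}]
Contraction implies that $\Phi$ is finite everywhere. Suppose that $n_j\geq j4^j$ and that $\ex_{\lambda_0}\Pi(\rho(\lambda,\lambda_0)\leq2^{-j}|X^{(n_j)})\to1.$ By \eqref{evidence} with $r=2^{1-j}$ and Fubini's theorem, this expectation is at most
\begin{equation*}
j^{-1}+\exp\left(Cn_j4^{-j}+\Phi(2^{1-j})-\Phi(2^{-j})\right).
\end{equation*}
Hence $\Phi(2^{-j})\leq\Phi(2^{1-j})+Cn_j4^{-j}$ for large $j.$ Summing gives $\Phi(r)=O(S(r)),$ where
\begin{equation*}
S(r)=\sum_{i=1}^jn_i4^{-i}\qquad\text{for }2^{-j}\leq r<2^{1-j}.
\end{equation*}
For (i), take $n_j=j4^j\vee\lceil(M2^j)^{2+p}\rceil.$ For (ii), put $\eps_n'=(\eps_nn^{-1/(2+p)})^{1/2},$ so that $\eps_n=o(\eps_n')$ and $\eps_n'=o(n^{-1/(2+p)}).$ Let $n_j$ be the least $n\geq j4^j$ with $\eps_n'\leq2^{-j}.$ Then $n_j=o(2^{j(2+p)}),$ and so $S(r)=o(r^{-p}).$
\end{proof}

\begin{proof}[Proof of Lemma \ref{tests}]
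We define two kinds of exceptional cubes and show that both are rare. We then partition $\X$ according to the slopes that the path meets, and build $\varphi$ cube by cube. Fix $\eta\in(0,1),$ depending only on $d,$ such that
\begin{equation}
\label{eta}
2\cdot4^{2^dm+1}\eta^{m/2^{d+1}}\leq e^{-m}\qquad\text{for all }m\geq1.
\end{equation}

\emph{Step 1: lucky cubes.} Let $a(u)$ be the largest length of a leg containing $u,$ and zero if there is none. Put
\begin{equation*}
a_I=a_I(w)=\sup_{x\in I}a(w(x)),\qquad r_I=r_I(w)=\|g(w)-\lambda_0\|_{L_2(I)}.
\end{equation*}
The supremum is attained, because only finitely many legs longer than a given positive number meet $w(I).$ Call $I$ \emph{lucky} for $w$ if $a_Ir_I\leq\delta\ell_I^s.$ We claim that, for small $\delta>0,$ any $k$ non-overlapping dyadic cubes are all lucky for $W$ with probability at most $\eta^k.$

Fix an integer $K\geq12/c_g$ and a bounded interval $U.$ By (Z2) applied to the middle third of $U,$ if $U$ is cut into $K$ equal parts, then one part lies inside a leg. Repeat this in the other parts. After $j$ rounds, $U$ is covered by at most $K^j$ legs and a set of measure $(1-1/K)^j|U|.$ For $y\in\rr$ and $t>0,$ the set $\{u:a(u)|g(u)-y|\leq t|U|\}$ meets each leg in measure at most $2t|U|/(\kappa^*-\kappa).$ It therefore meets $U$ in measure at most $\varpi(t)|U|,$ where
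\begin{equation*}
\varpi(t)=\inf_{j\geq0}\left\{(1-1/K)^j+CK^jt\right\}\to0\qquad\text{as }t\downarrow0.
\end{equation*}
Summing over consecutive intervals of length $\sigma,$ we see that any normal variable $V$ with standard deviation $\sigma$ satisfies
\begin{equation}
\label{anti}
\pp\big(a(V)|g(V)-y|\leq t\sigma\big)\leq C\varpi(t).
\end{equation}

If $I$ is lucky, then $\int_Ia(w)^2(g(w)-\lambda_0)^2\leq\delta^2\ell_I^{2\alpha}|I|.$ Thus $a(w)|g(w)-\lambda_0|\leq2^{(d+1)/2}\delta\ell_I^\alpha$ on at least half of $I^\circ.$ By \eqref{split}, \eqref{anti} and Markov's inequality, the conditional probability given $W'$ that $I$ is lucky is at most $C\varpi(C\delta).$ This is at most $\eta$ for small $\delta.$ Conditional independence proves the claim.

\emph{Step 2: rough cubes.} Fix an integer $k_0>s,$ and let $\mathcal{P}$ be the space of polynomials of degree less than $k_0.$ Let $P_j$ be the $L_2$-projection onto the functions that agree with an element of $\mathcal{P}$ on each dyadic cube of side $2^{-j}.$ For such a cube $J,$ put
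\begin{equation*}
\xi_J(w)=\ell_J^{-s}\|P_{j+1}w-P_jw\|_{L_2(J)}.
\end{equation*}
Extend $h\in\hh$ boundedly to $H^s(\rr^d),$ split it at frequency $2^j,$ and apply the Bramble--Hilbert lemma to the low frequencies. This gives
\begin{equation*}
\|P_{j+1}h-P_jh\|_2^2\leq\|h-P_jh\|_2^2\leq C\int(1\wedge2^{-j}|z|)^{2k_0}|\hat h(z)|^2\,\dd z.
\end{equation*}
Multiplying by $4^{js}$ and summing over $j\geq0,$ we obtain $\sum_J\xi_J(h)^2\leq C\|h\|_{\hh}^2,$ where the sum is over all dyadic cubes. Each $\xi_J$ is the Euclidean norm of a fixed number of linear functionals. By the last inequality, any finite collection of these functionals of $W$ has covariance matrix at most $C$ times the identity. Hence there is a $c_2>0$ such that, for each finite set $\mathcal{J}$ of dyadic cubes,
\begin{equation}
\label{mgf}
\ex\exp\Big(c_2\sum_{J\in\mathcal{J}}\xi_J(W)^2\Big)\leq2^{\#\mathcal{J}}.
\end{equation}

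Call $I$ \emph{rough} for $w$ if $\xi_J(w)>Z(1+i)$ for some $i\geq0$ and some dyadic $J\subset I$ of side $2^{-i}\ell_I.$ Suppose that $k$ distinct, possibly nested, cubes are rough, and choose such a pair $(i_I,J_I)$ for each. Cubes with the same $J_I$ have different $i_I,$ and $\sum_{i=0}^j(1+i)\leq(1+j)^2.$ So the sum of $\xi_J^2$ over the distinct cubes among the $J_I$ exceeds $Z^2\sum_I(1+i_I).$ By \eqref{mgf} and a union bound over the choices, $k$ given cubes are all rough for $W$ with probability at most
\begin{equation*}
\Big(2\sum_{i\geq0}2^{id}e^{-c_2Z^2(1+i)}\Big)^k.
\end{equation*}
Fix $Z$ so large that this is at most $\eta^k.$

By equivalence of norms in finite dimension, $|P_{j+1}w-P_jw|\leq C\ell_J^\alpha\xi_J(w)$ on $J.$ Also $P_jw\to w$ uniformly for continuous $w.$ Therefore, if $I$ is not rough,
\begin{equation}
\label{regular}
w\circ T_I\in\mathcal{P}+\ell_I^\alpha\mathcal{K}.
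\end{equation}
Here $\mathcal{K}$ is the set of continuous functions of the form $\sum_{i\geq0}f_i,$ with $f_i$ in the range of $P_{i+1}$ and $\|f_i\|_\infty\leq CZ(1+i)2^{-i\alpha}.$ This set is convex, symmetric and relatively compact in $\mathcal{C}(\X).$

\emph{Step 3: the partition.} A \emph{tree with $m$ splits} is obtained from $\X$ by dividing, $m$ times in succession, one undivided cube into its $2^d$ children. It contains $2^dm+1$ cubes, and there are at most $2^{2^dm+1}$ such trees. Its undivided cubes, the leaves, partition $\X$ and number more than $m.$

Let $F_m$ be the set of $w$ such that every tree with $m$ splits has fewer than $m/2^{d+1}$ rough cubes and fewer than $m/4$ lucky leaves. By Steps 1 and 2, a union bound over trees and their subsets, and \eqref{eta}, we have $\pp(W\notin F_m)\leq e^{-m}.$

Let $w\in F_m$ and $r/2<\|g(w)-\lambda_0\|_2\leq r.$ Call $I$ \emph{steep} if
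\begin{equation*}
a_I\leq2^{-s-1}\delta\ell_I^s\sqrt m/r.
\end{equation*}
Starting from $\X,$ keep dividing leaves that are rough or steep. We claim that this stops after fewer than $m$ splits. Otherwise consider the tree after $m$ splits. Fewer than $m/2$ of its leaves have a rough parent. So more than $m/4$ leaves have a steep parent and are not lucky. Since $a_I$ increases with $I,$ such a leaf has $a_I\leq\delta\ell_I^s\sqrt m/(2r),$ and therefore $r_I>2r/\sqrt m.$ Summing $r_I^2$ over these leaves gives $\|g(w)-\lambda_0\|_2>r,$ a contradiction.

We obtain a partition $\mathcal{I}$ of $\X$ into at most $2^dm$ cubes, none of them rough or steep. Put $e_m=r/\sqrt{2^{d+3}m}$ and $\mathcal{I}'=\{I\in\mathcal{I}:r_I>e_m\}.$ The other cubes contribute at most $r^2/8$ to the squared error, so
\begin{equation}
\label{share}
\sum_{I\in\mathcal{I}'}r_I^2\geq r^2/8.
\end{equation}
For $I\in\mathcal{I}'$ put $k_I=\lceil r_I/e_m\rceil$ and $q_I=k_Ie_m\ell_I^{-d/2}.$ For the other cubes put $k_I=0.$ Since $k_Ie_m\leq2r_I,$
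\begin{equation}
\label{labels}
\sum_Ik_I^2\leq4r^2/e_m^2=2^{d+5}m,\qquad q_I\leq2\kappa^*.
\end{equation}
Since $I\in\mathcal{I}'$ is not steep, $a_I>0$ and $\ell_I^\alpha/a_I\leq C_2q_I,$ with $C_2$ depending only on $d,s$ and $\delta.$

\emph{Step 4: one cube.} Fix $I\in\mathcal{I}'$ and write $q=q_I,$ $f=\lambda_0\circ T_I$ and $\lambda=g(w\circ T_I).$ Then $q/2\leq\|\lambda-f\|_2\leq q.$ We construct a list of at most $C$ functions, depending on $(I,q)$ but not otherwise on $w,$ that contains a function $\varphi_I$ with
\begin{equation}
\label{local}
\int_{\X}\varphi_I(\lambda-f)\geq cq^2.
\end{equation}
All its members will have uniform norm at most $2\kappa^*$ and $L_2$-norm at most $q.$ Let $J$ be a leg of length $a_I$ that meets the interval $w(I).$

Suppose first that $w(I)\subset J.$ On $J$ the link is affine with slope $\pm(\kappa^*-\kappa)/a_I.$ By \eqref{regular}, $\lambda$ belongs to
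\begin{equation*}
\mathcal{A}=\{\lambda'\in\mathcal{P}+\kappa^*C_2q\mathcal{K}:\ \kappa\leq\lambda'\leq\kappa^*,\ \|\lambda'-f\|_2\leq q\}.
\end{equation*}
The set $(\mathcal{A}-\mathcal{A})/q$ lies in $\{h\in\mathcal{P}+2\kappa^*C_2\mathcal{K}:\|h\|_2\leq2\},$ which is a fixed totally bounded subset of $L_2.$ So $\mathcal{A}$ contains a $q/4$-net of bounded cardinality. Put $\lambda'-f$ on the list for every $\lambda'$ in this net. For the net point nearest to $\lambda,$
\begin{equation*}
\int(\lambda'-f)(\lambda-f)\geq\|\lambda-f\|_2\big(\|\lambda-f\|_2-q/4\big)\geq q^2/8.
\end{equation*}

Otherwise $w(I)$ contains an endpoint $u'$ of $J,$ and $g(u')\in\{\kappa,\kappa^*\}.$ The function $v=(w\circ T_I-u')/a_I$ vanishes somewhere. By (Z2), $\|v\|_\infty\leq1/c_g.$ By \eqref{regular} and \eqref{labels}, $v\in\mathcal{P}+2\kappa^*C_2\mathcal{K}.$ These two conditions define a fixed equicontinuous family. Let $\tau>0$ be the distance from the range of $\lambda_0$ to $\{\kappa,\kappa^*\}.$ By \eqref{loclip}, $|\lambda-g(u')|\leq C|v|.$ Hence $|\lambda-g(u')|\leq\tau/2$ on some dyadic cube $E$ of a fixed side $\ell_*.$ On $E,$ the difference $\lambda-f$ has constant sign and modulus at least $\tau/2.$ Put $\pm q1_E$ on the list for all dyadic cubes $E$ of side $\ell_*.$ For one of these functions the integral in \eqref{local} is at least $q\tau\ell_*^d/2\geq q^2\tau\ell_*^d/(4\kappa^*).$

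\emph{Step 5: assembly.} Set $\varphi=\varphi_I\circ T_I^{-1}$ on the interior of each $I\in\mathcal{I}',$ and $\varphi=0$ elsewhere. By \eqref{labels}, $\|\varphi\|_2^2\leq\sum_Ik_I^2e_m^2\leq4r^2.$ By \eqref{local} and \eqref{share},
\begin{equation*}
\int\varphi\,(g(w)-\lambda_0)\geq c\sum_{I\in\mathcal{I}'}\ell_I^dq_I^2\geq c\sum_{I\in\mathcal{I}'}r_I^2\geq cr^2/8.
\end{equation*}
Let $\mathcal{T}_{m,r}$ consist of all functions $\varphi$ that arise in this way. There are at most $e^{Cm}$ possible partitions. For each of them, the $k_I$ are at most $2^dm$ non-negative integers with sum at most $2^{d+5}m,$ which leaves at most $e^{Cm}$ possibilities. Finally, there are at most $C$ choices in each cube. Hence $\#\mathcal{T}_{m,r}\leq e^{Cm}.$
\end{proof}

\begin{proof}[Proof of Lemma \ref{barrier}]
Choose a closed dyadic cube $Q$ on which some partial derivative of $\sqrt{\lambda_0}$ does not vanish. Then $|\{x\in Q:|\sqrt{\lambda_0(x)}-y|\leq t\}|\leq Ct$ for all $y\in\rr$ and $t>0.$ Put $K^2=2^{d+1}/|Q|$ and
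\begin{equation*}
A_x=\{u\in[-R,R]:|\sqrt{g(u)}-\sqrt{\lambda_0(x)}|\leq Kr\}.
\end{equation*}
Integrating first over $x,$ we find that, whatever the link,
\begin{equation*}
\int_Q|A_x|\,\dd x\leq CRr.
\end{equation*}
Since $\sup_u\pp(u+c_0\ell^\alpha\zeta\in A_x)\leq C\ell^{-\alpha}|A_x|,$ the bound \eqref{hoeff} applies whenever $Rr\leq c\ell^\alpha.$ If $\rho(g(w),\lambda_0)\leq r$ and $\|w\|_\infty\leq R,$ then by Chebyshev's inequality $w(x)\in A_x$ outside a set of measure $K^{-2}=|Q_\ell|/2.$ Hence
\begin{equation*}
e^{-\Phi(r)}\leq\exp(-|Q|\ell^{-d}/8)+\pp(\|W\|_\infty>R)\qquad\text{if }Rr\leq c\ell^\alpha.
\end{equation*}
By \eqref{k3}, the last term is at most $e^{-cR^2}$ for large $R.$ Take $R=\ell^{-d/2},$ and take the smallest dyadic $\ell$ with $r\leq c\ell^s.$ This proves the first claim.

If $g$ has limits at $\pm\infty,$ choose $Q$ so that in addition $\lambda_0(Q)$ contains neither limit. For a fixed large $R$ and all small $r,$ the restriction $|u|\leq R$ in the definition of $A_x,$ $x\in Q,$ is then automatic. The term $\pp(\|W\|_\infty>R)$ is not needed, and we can take $\ell\asymp r^{1/\alpha}.$
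\end{proof}

\begin{proof}[Proof of Lemma \ref{roughtruth}]
In case (a), fix any $y\in(\kappa,\kappa^*).$ In case (b) we choose $y\in(\kappa,\kappa^*)$ such that, for $R\geq1$ and small $t>0,$
\begin{equation}
\label{sep}
|u|,|u'|\leq R,\quad g(u)\geq y+t,\quad g(u')\leq y-t\quad\Longrightarrow\quad|u-u'|\geq cR^{-\gamma}t.
\end{equation}
For $g\in\G_\gamma$ any $y$ will do. Let $g$ be monotone. If $g^{-1}((\kappa,\kappa^*))$ is a null set, then almost surely $g(W)$ avoids $(\kappa,\kappa^*)$ almost everywhere, because each $W(x)$ has positive variance. In that case $\Phi(r)=\infty$ for every admissible $\lambda_0$ and small $r,$ and we are done. Otherwise $g$ has a finite derivative at some point $u_*$ with $y=g(u_*)\in(\kappa,\kappa^*).$ The points $u,u'$ in \eqref{sep} then lie on opposite sides of $u_*,$ at distance at least $ct$ from it.

Fix a dyadic cube $Q$ and $0<A<\min(y-\kappa,\kappa^*-y).$ Divide $Q$ into $m=|Q|\ell^{-d}$ dyadic cubes of side $\ell.$ For $\omega\in\{-1,1\}^m$ put $f_\omega=A\ell^\beta\sum_I\omega_I\psi_I$ and
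\begin{equation*}
E_\omega=\left\{w:\|\sqrt{g(w)}-\sqrt{y+f_\omega}\|_{L_2(Q)}\leq c_3\ell^\beta\right\}.
\end{equation*}
We claim that there are $c_3,c_4>0,$ which may depend on $Q$ and $A,$ such that for all small $\ell$
\begin{equation}
\label{hump}
\min_\omega\pp(W\in E_\omega)\leq\exp(-c_4\ell^{-\beta p}).
\end{equation}

Put $t=A\ell^\beta/2.$ For small $c_3,$ Chebyshev's inequality shows that every $w\in E_\omega$ satisfies $\omega_I(g(w(x))-y)\geq t$ for all $I$ and $x\in I^\circ,$ except on a set of total measure at most $|Q_\ell|/20.$ By the Varshamov--Gilbert bound (Lemma 2.9 in \cite{tsybakov09}), for $m\geq8$ there is a set $\Omega$ of at least $2^{m/8}$ sign vectors, any two of which differ in at least $m/8$ places. Let $w\in E_\omega$ and $w'\in E_{\omega'}$ for distinct $\omega,\omega'\in\Omega.$ As $1/8>2/20,$ there is a point $x$ at which one of $g(w(x)),g(w'(x))$ is at least $y+t$ and the other at most $y-t.$ In particular the sets $E_\omega,$ $\omega\in\Omega,$ are disjoint. This proves \eqref{hump} in case (a).

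In case (b) take $R=\theta\ell^{-\beta p/2}$ with $\theta\in(0,1),$ and suppose that $E_\omega$ meets $B_R$ for every $\omega\in\Omega.$ Elements of $B_R$ are bounded by $CR.$ By \eqref{sep}, $B_R$ then contains at least $2^{m/8}$ functions at mutual uniform distance at least $\Delta=cR^{-\gamma}\ell^\beta.$ By the definition of $p,$ $R/\Delta\leq C\theta\ell^{-s},$ with $C$ independent of $\theta.$ Since $\beta p>d,$
\begin{equation*}
R^{-2\alpha/d}/\Delta=R^{-2s/d}R/\Delta\leq C(\ell^dR^2)^{-s/d}\to0\qquad\text{as }\ell\downarrow0.
\end{equation*}
So for small $\ell$ the components of these functions in $R\hh_1$ are at mutual distance at least $\Delta/2.$ Now \eqref{k1} gives $|Q|\ell^{-d}\leq C\theta^{d/s}\ell^{-d},$ which is false for small $\theta.$ Thus some $E_\omega$ misses $B_R,$ and \eqref{hump} follows from \eqref{k3}.

Finally, take disjoint dyadic cubes $Q^{(i)}$ and $A_i=2^{-i}\min(y-\kappa,\kappa^*-y),$ $i\geq1.$ Apply \eqref{hump} to each pair with $\ell$ small enough. Since $S(r)=o(r^{-p}),$ we obtain functions $f_i$ supported in $Q^{(i)}$ and radii $r_i\leq1/i$ such that
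\begin{equation*}
\pp\left(\|\sqrt{g(W)}-\sqrt{y+f_i}\|_{L_2(Q^{(i)})}\leq r_i\right)\leq e^{-iS(r_i)}.
\end{equation*}
We have $\|f_i\|_\infty\leq A_i,$ and \eqref{bumps} gives $\|f_i\|_{H^\beta}^2\leq C_\beta A_i^2.$ Hence $\lambda_0=y+\sum_if_i$ belongs to $\Theta^\beta.$ It equals $y+f_i$ on $Q^{(i)},$ so $\Phi(r_i)\geq iS(r_i)$ for every $i.$
\end{proof}

\end{document}
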